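# A nearly linear time sampling algorithm for matrix polynomial equations in Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized form of logarithmic reduction is developed for structured Markov chains with $m$ phases, jumps of size at most $n$, and $N$ nonzero transition probabilities in arbitrary positions. Up to polylogarithmic factors, it uses $N+mn\varepsilon^{-4}$ arithmetic operations. For M/G/1 type chains it returns a factored approximation of $G$. With high probability, the product with any vector in $[0,1]^m$ fixed in advance has error at most $\varepsilon$ in every component, apart from first passages longer than a prescribed horizon. For a stable Markov modulated queue with reflecting boundary, it returns all stationary tail probabilities with relative error $\varepsilon$, up to a prescribed absolute tolerance. The horizon, the tolerance, the drift and the hitting times of the phase process enter the cost only through their logarithms. Unless triangles in graphs can be detected in almost linear time, a power of $1/\varepsilon$ is needed for $G$, and arbitrary boundaries cannot be allowed.

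**Key words.** polynomial matrix equations, Markov chains, logarithmic reduction, sparsification, tail probabilities.

**AMS subject classifications.** 15A24, 60J22, 65C40, 68W20.

## 1. Introduction

We study the cost of approximating the minimal nonnegative solution of

$$G=\sum_{i=0}^n A_iG^i, \tag{1.1}$$

where the $A_i$ are nonnegative $m\times m$ matrices with a stochastic or substochastic sum. In an M/G/1 type chain, $A_i$ describes the steps that change the level by $i-1$. The matrix $G^l$ gives the distribution of the phase at the first time $T_l$ when the level has dropped by $l$ [18]. Chains of G/M/1 type lead to the dual equation

$$R=\sum_{i=0}^n R^iA_i. \tag{1.2}$$

These equations are solved mainly to obtain performance measures, such as overflow probabilities and mean queue lengths.

He, Meini, Rhee and Sohraby [10] solve both equations by a doubling iteration that costs $O(m^3n+m^2n\log n)$ operations per step. Their method, like logarithmic reduction [15], cyclic reduction [4] and Newton's iteration [19], needs few steps even in heavy traffic. However, the blocks fill in, so all these methods multiply dense matrices of order $m$, however sparse the model is. Hierarchical formats avoid this when the iterates have small off-diagonal ranks [3, 13]. Simulation and truncation of the level preserve sparsity, but their cost grows as a power of the reciprocal of the drift.

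We show that, at a fixed accuracy, sparsity and the speed of doubling can be had together. Let $N$ be the total number of nonzero entries of the coefficients. Each of the following tasks takes $N+mn\varepsilon^{-4}$ operations, up to polylogarithmic factors, and succeeds with high probability.

* **The matrix $G$ (Theorem 4.3).** We construct $\widetilde G$ in factored form such that, for any $f\in[0,1]^m$ fixed in advance,
$$\|\widetilde Gf-Gf\|_\infty\le\varepsilon+\max_u\mathbb P_u(\tau<T_1<\infty).$$
The horizon $\tau$ enters the cost through $\log\tau$. For a positive recurrent chain, the last term is at most $\varepsilon$ once $\varepsilon\tau$ exceeds the mean first passage times. The powers of $G$ are obtained at the same time.

* **The steady state (Theorem 5.2).** For a stable queue $X_{t+1}=\max(X_t+Z_{t+1},0)$, whose integer increments lie in $[-n,n]$ and are modulated by an irreducible phase process $J_t$, we compute all the numbers $h_l(v)=\mathbb P(X\ge l\mid J=v)$ with error at most $\varepsilon h_l(v)+\beta$. The tolerance $\beta$, the drift and the hitting times of $J$ enter through their logarithms. Rare overflow probabilities are therefore obtained with relative accuracy.

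To our knowledge, no earlier method for either task is both subquadratic in $m$ for general sparse blocks and polylogarithmic in the drift.

The algorithm replaces each matrix product in logarithmic reduction with a sparse random matrix having the same weighted row and column sums. The difficulty is that the same error is then committed at every level and at every step of a very long path. We bound its effect by an energy that measures the relative oscillation of two positive solutions, one of the forward and one of the backward equation. The total energy is only logarithmic in the range of these solutions, however long the paths are.

Several ingredients are known. Sparsification through expanders is due to Spielman and Teng [22]. Sparsified squaring of directed graphs, with prescribed degrees, is developed in [7]. The closest work is that of Ahmadinejad, Peebles, Pyne, Sidford and Vadhan [2], who sparsify powers of a finite chain in nearly linear time. Their bounds hold for all vectors, in the Euclidean norm weighted by the stationary vector $\pi$. Passing from such a bound to a single starting state $u$ loses a factor $\pi_u^{-1/2}$, and it gives no relative accuracy for rare events. Our main new step, Theorem 3.4, is a componentwise relative bound for a fixed vector, on infinitely many levels. Its proof uses powers of positive solutions as test functions, following Moser [17], and is similar in spirit to entropy comparisons of diffusions [5].

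The results are complexity bounds in exact arithmetic. The logarithmic factors have not been optimized, and the algorithm has not been implemented.

Section 2 describes the exact reduction. Section 3 analyzes sampling, and Section 4 combines the two. Section 5 treats $R$ and the steady state. Section 6 gives two examples that limit possible improvements. Appendix A recalls the tools that we use.

## 2. The basic algorithm for G

We write $\mathbf e$ for the vector of ones. Inequalities, products and powers of vectors are componentwise. Real arithmetic operations, comparisons and uniform random numbers have unit cost.

Consider a walk whose level changes by $j\in[-n,n]$ according to a nonnegative $m\times m$ matrix $C_j$. For (1.1) we have $C_j=A_{j+1}$. We *unfold* the walk by using phases $(v,j)$, where $j$ is the displacement still to be made. From $(u,0)$ the new walk goes to $(v,j)$ with probability $(C_j)_{uv}$ and keeps its level. From $(v,j)$ with $j\ne0$, it goes to $(v,j-\operatorname{sgn}j)$ and changes its level by $\operatorname{sgn}j$.

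This gives a triple $\mathbf Q=(Q_{-1},Q_0,Q_1)$ of order $q=m(2n+1)$ with $N+2mn$ nonzero entries. One original step takes at most $n+1$ new steps.

A nonnegative triple is called *$\eta$-killed* if its sum $Q$ satisfies $Q\mathbf e\le(1-\eta)\mathbf e$. Its first passage matrix $\Gamma$ satisfies

$$\Gamma=Q_{-1}+Q_0\Gamma+Q_1\Gamma^2,\qquad \Gamma^l\mathbf e\le(1-\eta)^l\mathbf e. \tag{2.1}$$

Merging each step that keeps the level with the next step gives the transformation

$$(Q_{-1},Q_0,Q_1)\mapsto(Q_{-1}+Q_0Q_{-1},\;Q_0^2,\;Q_1+Q_0Q_1). \tag{2.2}$$

It leaves $\Gamma$ unchanged, and its iterates drive the middle block to zero. When that block is zero, observing every second step and halving the level gives

$$(D,0,H)\mapsto(D^2,\;DH+HD,\;H^2), \tag{2.3}$$

which replaces $\Gamma$ with $\Gamma^2$. Both transformations preserve $\eta$-killed triples. If $(D_k,0,H_k)$ is the triple reached after $k$ halvings, then

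$$\Gamma^{2^k}=D_k+H_k\Gamma^{2^{k+1}}.$$

This is the logarithmic reduction of Latouche and Ramaswami [15], with inverses expanded by repeated squaring.

Fix $0<\varepsilon,\eta\le1/2$ and put $L=\log(q/(\varepsilon\eta))$. The notation $\widetilde O$ hides a fixed power of $L$. A positive number is *moderate* if its logarithm is $O(L)$ in absolute value. An event holds *with high probability* (w.h.p.) if its failure probability can be made $e^{-CL}$, for any constant $C$, at a constant factor in cost. A moderate number of such events hold together w.h.p.

Given a *floor* $\phi\in[\eta,1]$ and nonnegative vectors $a,a'$, we write

$$a\approx_\delta a'\quad\text{if}\quad e^{-\delta}(a'+\phi\mathbf e)\le a+\phi\mathbf e\le e^{\delta}(a'+\phi\mathbf e).$$

Errors add along a chain of such relations. If $g\ge0$ and $H$ is substochastic, then

$$a\approx_\delta a'\quad\Longrightarrow\quad g+Ha\approx_\delta g+Ha', \tag{2.4}$$

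because $g+Ha+\phi\mathbf e=g+\phi(\mathbf e-H\mathbf e)+H(a+\phi\mathbf e)$.

To *prune* a triple is to delete its entries smaller than $\delta\eta^2/(3q)$. Each step then loses probability at most $\delta\eta^2$, and the mean number of steps is at most $1/\eta$. For $f\in[0,1]^q$, the vector $\Gamma^lf$ therefore decreases by at most $\delta\eta$. Its old and new values are related by $\approx_\delta$.

## 3. Sampling the blocks

A *piece* is a nonnegative matrix $B$ with no zero rows or columns and with moderate nonzero entries. We regard its row set $U$ and column set $V$ as disjoint, and call $|U|+|V|$ its *size*. Let $d_i$ be the row or column sum at $i\in U\cup V$, and put $\|g\|^2=\sum_id_ig_i^2$. The piece has *gap* $\gamma\le1$ if

$$\sum_{u,v}B_{uv}(g_u-g_v)^2\ge\gamma\min_{t\in\mathbb R}\|g-t\mathbf e\|^2\quad\text{for all }g. \tag{3.1}$$

A piece of rank one has gap $1$. We always have $1/\gamma=L^{O(1)}$.

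To obtain relative accuracy, the sampling must know which columns may be important. A *guide* is a componentwise nonincreasing sequence of vectors $\hat y_0,\hat y_1,\ldots$ whose entries are powers of two in $[\eta,2]$. It is stored through the thresholds

$$a_p(v)=\sup\{l:\hat y_l(v)\ge p\},$$

where $p$ runs over these $O(L)$ powers and $\sup\emptyset=-1$. For absolute accuracy, the constant guide $\hat y_l=\mathbf e$ will suffice.

The next lemma combines sensitivity sampling [14] with a correction of degrees by an electrical flow and a spanning tree, as in [11].

**Lemma 3.1.** *Let $B$ be a piece of size $s$ and gap $\gamma$, let $\theta\le\gamma/2$ be moderate, and let a guide be given. One can compute a random matrix $\widetilde B\ge0$ with $\widetilde O(s\theta^{-2})$ nonzero entries such that $E=\widetilde B-B$ has the following properties w.h.p.*

1. *$E\mathbf e=0$ and $E^T\mathbf e=0$.*
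2. *$|g^TEg'|\le\theta\|g\|\,\|g'\|$ for all $g$ on $U$ and $g'$ on $V$.*
3. *$|Eg|\le\theta\widetilde Bg$ for any fixed vector $g=y\,1_{\{\hat y_l\ge t\}}$ on $V$, where $t\ge0$ and $\hat y_l/16\le y\le16\hat y_l$.*

*The cost is $\widetilde O(\operatorname{nnz}(B)+s\theta^{-2})$. The first term can be omitted if $B$ has rank one and is given in factored form.*

*Proof.* On the support of $B$ define

$$\sigma_{uv}=\sum_p\frac{B_{uv}}{\sum_{v':\,a_p(v')\ge a_p(v)}B_{uv'}},\qquad \omega_{uv}=\sigma_{uv}+\frac{B_{uv}}{d_v}.$$

Clearly $\sigma_{uv}\ge B_{uv}/d_u$. For positive numbers $b_i$ one has

$$\sum_i\frac{b_i}{b_1+\cdots+b_i}\le1+\log\frac{\sum_ib_i}{b_1}.$$

Sorting the columns by decreasing $a_p$ therefore gives $\sum_v\sigma_{uv}=O(L^2)$. Hence $\Omega=\sum\omega_{uv}=O(sL^2)$.

Let $g$ be as in property 3, suppose that $g_v>0$, and take $p=\hat y_l(v)$. Every $v'$ with $a_p(v')\ge a_p(v)$ has $\hat y_l(v')\ge p$, and so $g_{v'}\ge g_v/256$. Thus

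$$B_{uv}g_v\le256\,\sigma_{uv}(Bg)_u. \tag{3.2}$$

Draw $k=\lceil\nu\Omega\rceil$ independent positions with probabilities $\omega_{uv}/\Omega$. Give each draw the weight $\Omega B_{uv}/(k\omega_{uv})$, and call the sum $\widehat B$. Its expectation is $B$. When $B$ has rank one, $\sigma_{uv}$ depends only on $v$ and $B_{uv}/d_v$ only on $u$, so we can draw without forming $B$.

A draw contributes at most $d_i/\nu$ to the degree of $i$. By (3.2), it contributes at most $256(Bg)_u/\nu$ to $(\widehat Bg)_u$. After scaling rows and columns by $d_i^{-1/2}$, each centered summand has norm at most $1/\nu$. Both matrix variances of the sum are also at most $1/\nu$, because $\omega_{uv}\ge B_{uv}(1/d_u+1/d_v)$.

Take $\nu=CL\theta_0^{-2}$. By Bernstein's inequality (A3), w.h.p. the degrees $\hat d_i$ of $\widehat B$ and the entries of $\widehat Bg$ have relative error at most $\theta_0$, and $\widehat B-B$ has property 2 with $\theta_0$ in place of $\theta$. For $\theta_0\le\gamma/4$, it follows from (3.1) that $\widehat B$ has gap $\gamma/4$.

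It remains to correct the degrees. Put $\rho=d-\hat d$ on $U$ and $\rho=\hat d-d$ on $V$, so that $\rho$ has sum zero. Let $\mathcal L$ be the Laplacian of the bipartite graph $\widehat B$, let $\widehat D=\operatorname{diag}(\hat d)$, and set

$$W=I-\tfrac12\widehat D^{-1}\mathcal L,\qquad z=\tfrac12\sum_{i<j}W^i\widehat D^{-1}\rho .$$

Since $W$ is stochastic, $\|z\|_\infty\le j\theta_0$. The weights $\widehat B_{uv}(1+z_u-z_v)$ have the required degrees up to the signed remainder

$$\rho-\mathcal Lz=\widehat DW^j\widehat D^{-1}\rho.$$

This remainder has sum zero and 1-norm at most $e^{O(L)}(1-\gamma/8)^j$. For a suitable $j=O(L/\gamma)$, that is less than $\theta_0$ times the smallest nonzero entry of $\widehat B$. We remove it exactly by routing it along a spanning tree of $\widehat B$.

The resulting matrix has property 1 and satisfies $|\widetilde B-\widehat B|\le(2j+1)\theta_0\widehat B$ entrywise. The scaled matrix $\widehat B$ has norm at most $2$. Properties 2 and 3 follow on taking $\theta_0=c\theta\gamma/L$ with a small constant $c$. ∎

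For a nonnegative matrix $F$ and positive functions $x,y$ on its row and column indices, define the energy

$$\mathcal I_F(x,y)=\sum_{u,v}F_{uv}\Big[x_u(\sqrt{y_u}-\sqrt{y_v})^2+y_v(\sqrt{x_u}-\sqrt{x_v})^2\Big]. \tag{3.3}$$

In the next lemma $y$ is fixed, whereas $x$ may depend on the sample.

**Lemma 3.2.** *In Lemma 3.1, fix a positive function $y$ on $U\cup V$ whose restriction to $V$ is within a factor $16$ of a guide vector $\hat y$. Then w.h.p., for all positive $x$ on $U\cup V$,*

$$\Big|\sum_{u,v}x_uE_{uv}y_v\Big|\le C\theta\gamma^{-2}\,\mathcal I_{\widetilde B}(x,y),$$

*where $C$ is an absolute constant.*

*Proof.* Let $\bar y$ be a median of $y$ for the weights $d$. On $V$ put

$$y^+=y\,1_{\{\hat y\ge64\bar y\}},\qquad y^-=y-y^+.$$

These vectors do not depend on the sample, so we may assume property 3 for both $y$ and $y^+$. By properties 1 and 2, $\widetilde B$ has gap $\gamma/2$.

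Write $\xi=\sqrt x$, $\zeta=\sqrt y$, $w=\xi\zeta$ and $\mathcal I=\mathcal I_{\widetilde B}(x,y)$. By homogeneity we may assume that $\bar y=1$ and that $w$ has weighted mean $1$. Then $y\ge4$ on the support of $y^+$, and $y^-\le1024$. The bracket in (3.3) equals

$$\iota_{uv}=(w_u-\xi_u\zeta_v)^2+(w_v-\xi_u\zeta_v)^2. \tag{3.4}$$

Hence $(w_u-w_v)^2\le2\iota_{uv}$, and the gap gives $\|w-\mathbf e\|^2\le4\mathcal I/\gamma$.

Next let $g=(\zeta-1)/(\zeta+1)$. We have $|g_u-g_v|\le2$ and $|g_u-g_v|\le2|\zeta_u-\zeta_v|/\zeta_u$. Therefore

$$|g_u-g_v|\le w_u|g_u-g_v|+2|w_u-1|\le2\sqrt{\iota_{uv}}+2|w_u-1|.$$

The function $g$ has median zero, so $\|g\|^2\le2\min_t\|g-t\mathbf e\|^2$. A second use of the gap yields

$$S:=\mathcal I+\|w-\mathbf e\|^2+\|g\|^2=O(\gamma^{-2}\mathcal I).$$

Call an index *good* if $|w-1|\le1/2$ and $|g|<1/3$ there, and *bad* otherwise. The support of $y^+$ is bad. At bad indices, $1+w^2=O((w-1)^2+g^2)$. By (3.4), $x_uy_v\le2\iota_{uv}+2\min(w_u,w_v)^2$. It follows that

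$$\sum_{u\text{ or }v\text{ bad}}\widetilde B_{uv}x_uy_v=O(S). \tag{3.5}$$

Let $x'$ equal $x$ on the good rows and zero on the bad rows. Since $x=w^2/\zeta^2$, we have $|x'-1|=O(|w-1|+|g|)$ on all of $U$. Similarly $|y^--1|=O(|g|)$ on all of $V$. By property 1,

$$x^TEy=(x-x')^TEy+x'^TEy^++(x'-\mathbf e)^TE(y^--\mathbf e).$$

The first two terms are $O(\theta S)$ by property 3 and (3.5). The third is $O(\theta S)$ by property 2. ∎

We now bound the total energy. Neither the number of states nor the length of paths appears in this estimate.

**Lemma 3.3.** *Let $M=\operatorname{diag}(\mu)$ with $\mu>0$. Let $F,\widetilde F$ be nonnegative square matrices with $\widetilde F\mathbf e\le\mu$ and $\widetilde F^T\mathbf e\le\mu$, and put $E=\widetilde F-F$. Let $x,y>0$ satisfy*

$$r:=(M-F)y\ge0,\qquad b:=(M-\widetilde F)^Tx\ge0,$$

*and let $\Lambda\ge2$ bound both $\log(\max x/\min x)$ and $\log(\max y/\min y)$. Assume that, for some $\vartheta\le1/(54\Lambda)$,*

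$$|z^TEy|\le\vartheta\,\mathcal I_{\widetilde F}(z,y)\quad\text{for all }z>0. \tag{3.6}$$

*Then $|x^TEy|\le12\Lambda\vartheta\,b^Ty$.*

*Proof.* Put $\alpha=1/\Lambda$, $\psi=(y/\max y)^{-\alpha}$ and $\chi=(x/\max x)^{-\alpha}$. The entries of $\psi$ and $\chi$ lie in $[1,3]$. Write $\mathcal I_{\widetilde F}(x,y)=\mathcal I=\mathcal I_1+\mathcal I_2$, according to the two terms in (3.3).

We use the refined Young inequality [12]

$$\alpha(\sqrt t-\sqrt s)^2\le(1-\alpha)t+\alpha s-t^{1-\alpha}s^\alpha. \tag{3.7}$$

It is the arithmetic-geometric mean inequality for $t$ and $\sqrt{st}$ with weights $1-2\alpha$ and $2\alpha$.

Take $t=y_v$ and $s=y_u$, multiply by $x_u\psi_u\widetilde F_{uv}$, and sum. Since $\widetilde F\mathbf e\le\mu$ and $\widetilde Fy\le My+Ey$, we obtain

$$\begin{aligned}\alpha\mathcal I_1&\le(1-\alpha)(x\psi)^T\widetilde Fy+\alpha(x\psi)^TMy-x^T\widetilde F(\psi y)\\&\le|(x\psi)^TEy|+b^T(\psi y).\end{aligned}$$

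Now take $t=x_u$ and $s=x_v$, multiply by $\chi_vy_v\widetilde F_{uv}$, and sum. Since $\widetilde F^Tx\le Mx$ and $\widetilde F^T\mathbf e\le\mu$, we obtain

$$\alpha\mathcal I_2\le(x\chi)^T(M-\widetilde F)y\le3x^Tr+|(x\chi)^TEy|.$$

Moreover $x^Tr=b^Ty+x^TEy$. Adding the two estimates gives

$$\alpha\mathcal I\le6b^Ty+3|x^TEy|+|(x\psi)^TEy|+|(x\chi)^TEy|. \tag{3.8}$$

With $\xi=\sqrt x$ and $\zeta=\sqrt y$, the inequality $1-t^\alpha\le1-t$ on $[0,1]$ gives

$$|\sqrt{\psi_u}-\sqrt{\psi_v}|\le\frac{\sqrt3\,|\zeta_u-\zeta_v|}{\max(\zeta_u,\zeta_v)},\qquad|\sqrt{\chi_u}-\sqrt{\chi_v}|\le\frac{\sqrt3\,|\xi_u-\xi_v|}{\max(\xi_u,\xi_v)}.$$

For $\omega\in\{\psi,\chi\}$ we also have

$$\zeta_v\big|\sqrt{x_u\omega_u}-\sqrt{x_v\omega_v}\big|\le\sqrt3\,\zeta_v|\xi_u-\xi_v|+\xi_u\zeta_v|\sqrt{\omega_u}-\sqrt{\omega_v}|.$$

Hence $\mathcal I_{\widetilde F}(x\omega,y)\le12\mathcal I$. By (3.6) and (3.8), $\alpha\mathcal I\le6b^Ty+27\vartheta\mathcal I$, so $\mathcal I\le12\Lambda b^Ty$. A last use of (3.6) proves the claim. ∎

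A *balancing vector* for a triple is a positive vector $\mu$ with moderate entries and $\mu^TQ\le\mu^T$. Suppose that each matrix $\operatorname{diag}(\mu)Q_i$ is written as a sum of moderately many pieces of gap $\gamma$. A *sampling pass* replaces every piece as in Lemma 3.1 and then undoes the scaling by $\mu$. W.h.p. it preserves the row sums of each block, and $\mu$ remains a balancing vector.

**Theorem 3.4.** *Let an $\eta$-killed triple have first passage matrix $\Gamma$. Fix $f\in[0,1]^q$ and a floor $\phi$, and assume that each vector $\Gamma^lf+\phi\mathbf e$ is within a factor $16$ of some guide vector. Let $\delta\le1/2$ be moderate, and perform a sampling pass with $\theta=c\delta\gamma^2/L$, where $c$ is a small constant. Then w.h.p. the new first passage matrix $\widetilde\Gamma$ satisfies*

$$\widetilde\Gamma^lf\approx_\delta\Gamma^lf\quad\text{for all }l\ge0.$$

*Proof.* Choose a moderate $\ell$ with $(1-\eta)^\ell\le\delta\eta/8$. For $l>\ell$ the claim follows from (2.1).

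Let $P,\widetilde P$ be the old and new transition matrices on the levels $0,\ldots,\ell$, with the rows at levels $0$ and $\ell$ set to zero. Repeat $\mu$ on every level, and put $M=\operatorname{diag}(\mu)$, $F=MP$ and $\widetilde F=M\widetilde P$. The row and column sums of $\widetilde F$ are at most $\mu$. Let $y$ equal $\Gamma^lf+\phi\mathbf e$ on level $l$. By (2.1), $r=(M-F)y\ge0$.

The matrices $F$ and $\widetilde F$ are sums of translated copies of the old and new pieces. Apply Lemma 3.2 to each copy, with the corresponding restriction of $y$. A union bound suffices, so no independence between copies is needed. The energy (3.3) is additive in $F$. Thus w.h.p. (3.6) holds with $\vartheta=C\theta\gamma^{-2}$.

Put $\tilde y=(M-\widetilde F)^{-1}r$. For any state $s$, let $\mathbf e_s$ be its unit vector, and define

$$b=\mathbf e_s+\frac{\vartheta\eta}{q(\ell+1)}\mathbf e,\qquad x=(M-\widetilde F)^{-T}b.$$

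We have $(I-\widetilde P)^{-1}\ge I$, and the row sums of this inverse are at most $1/\eta$. Hence the entries of $x$ are moderate, and Lemma 3.3 applies with $\Lambda=O(L)$. It gives

$$|b^T(\tilde y-y)|=|x^Tr-b^Ty|=|x^T(\widetilde F-F)y|\le12\Lambda\vartheta\,b^Ty. \tag{3.9}$$

Since row sums are preserved, the vector with blocks $\widetilde\Gamma^lf+\phi\mathbf e$ satisfies the same equations as $\tilde y$, except at level $\ell$. There the two differ by at most $\delta\eta/8$. By the maximum principle they differ by at most this amount everywhere.

In particular $0\le\tilde y\le3$. As $\eta\le y\le2$, (3.9) implies $|\tilde y_s-y_s|=O(L\vartheta)y_s$. For small $c$ this is at most $\delta y_s/8$, and the theorem follows. ∎

## 4. The algorithm revised with sampling

We use two kinds of passes.

To *compress* an explicit triple, we prune it, compute a balancing vector by (A1), perform a pass with the pieces given by (A2), and prune again. These pieces have total size $\widetilde O(q)$. The result thus has $\widetilde O(q\delta^{-2})$ nonzero entries.

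To *sample a step* (2.2) or (2.3), we view each new block as a sum of at most two products of sparse matrices, allowing $I$ as a factor. Each product is the sum of its column-by-row outer products. After scaling, these are pieces of rank one, of total size $O(q+\operatorname{nnz}(\mathbf Q))$. We perform a pass on them without forming the products.

This pass needs a balancing vector for the new triple. The sum of its blocks has the form $Q'+Q''Q$, with $Q',Q''\ge0$ and $Q'+Q''=Q$. Apply (A1) to

$$\begin{bmatrix}Q'&Q''\\Q&0\end{bmatrix}.$$

We obtain $\mu,\mu'$ with $\mu^TQ'+\mu'^TQ\le\mu^T$ and $\mu^TQ''\le\mu'^T$. Hence $\mu$ is a balancing vector.

**Algorithm 4.1.**

INPUT: An $\eta$-killed triple $\mathbf Q$, a tolerance $\varepsilon$, a guide.

OUTPUT: Sparse nonnegative matrices $D_k,H_k$, $0\le k<K$, with $D_k+H_k$ substochastic.

COMPUTATION:

1. Set $\delta=c\varepsilon/L^4$ for a small constant $c$. Let $K=O(L)$ be the least integer with $(1-\eta)^{2^K}<\delta\eta^2/(3q)$. Compress $\mathbf Q$.
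2. For $k=0,\ldots,K-1$:
   * Repeat $K$ times: sample a step (2.2), then compress.
   * Store the resulting triple as $(D_k,0,H_k)$.
   * Sample a step (2.3), then compress.

The middle block of the stored triple is indeed zero. Passes preserve its row sums, so after $K$ steps these are at most $(1-\eta)^{2^K}$, and pruning deletes the block.

The output defines, in factored form, the substochastic matrices

$$Y_k=0\quad(k\ge K),\qquad Y_k=D_k+H_kY_{k+1}\quad(k<K), \tag{4.1}$$

$$\widetilde\Gamma_0=I,\qquad\widetilde\Gamma_{2^k+l}=Y_k\widetilde\Gamma_l\quad(0\le l<2^k). \tag{4.2}$$

**Theorem 4.2.** *W.h.p. Algorithm 4.1 uses $\widetilde O(\operatorname{nnz}(\mathbf Q)+q\varepsilon^{-4})$ operations, and its output has $\widetilde O(q\varepsilon^{-2})$ nonzero entries. Fix $f\in[0,1]^q$ and a floor $\phi$ such that each vector $\Gamma^lf+\phi\mathbf e$ is within a factor $8$ of some guide vector. Then w.h.p.*

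$$Y_k\Gamma^lf\approx_{O(L^3\delta)}\Gamma^{2^k+l}f\qquad(k<K,\ l<2^K), \tag{4.3}$$

*and $\widetilde\Gamma_lf\approx_\varepsilon\Gamma^lf$ for all $l\ge0$.*

*Proof.* There are $O(L^2)$ passes and prunings. A sampled step turns $\widetilde O(q\varepsilon^{-2})$ entries into $\widetilde O(q\varepsilon^{-4})$ entries, and compression restores the first bound. Together with Lemma 3.1, (A1) and (A2), this proves the cost estimate.

Let $\Gamma'$ be the first passage matrix of the current triple, after $k$ halvings and $i$ passes or prunings. We claim that

$$\Gamma'^{\,l}f\approx_{i\delta}\Gamma^{2^kl}f\quad\text{for all }l. \tag{4.4}$$

The exact transformations preserve this statement, and a pruning adds $\delta$. Before a pass, condition on all earlier random choices. Since $e^{i\delta}\le2$, (4.4) shows that the hypothesis of Theorem 3.4 holds. So w.h.p. a pass also adds $\delta$, and the claim follows by induction.

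The first passage matrix of $(D_k,0,H_k)$ satisfies $\Gamma'f=D_kf+H_k\Gamma'^2f$. By (4.4) and (2.4),

$$\Gamma^{2^k}f\approx_{O(L^2\delta)}D_kf+H_k\Gamma^{2^{k+1}}f.$$

Also $\Gamma^{2^K}f\approx_\delta0$. Backward induction in (4.1) proves (4.3) for $l=0$.

Each vector $\Gamma^lf$ with $l<2^K$ is independent of the random choices and satisfies the same hypothesis as $f$. Since $2^K$ is moderate, (4.3) holds w.h.p. for all of them.

Finally, a product in (4.2) with index below $2^K$ has at most $K$ factors. By (4.3) and (2.4) its error is $O(L^4\delta)\le\varepsilon$. For larger indices, $\widetilde\Gamma_lf=0\approx_\delta\Gamma^lf$. ∎

We can now return to equation (1.1).

**Theorem 4.3.** *Let $A_0,\ldots,A_n$, $n\ge1$, be nonnegative $m\times m$ matrices with $N$ nonzero entries in all and $\sum_iA_i\mathbf e\le\mathbf e$. Let $0<\varepsilon,\beta\le1/2$ and $\tau\ge1$. Using*

$$(N+mn\varepsilon^{-4})\log^{O(1)}\frac{mn\tau}{\varepsilon\beta}$$

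*operations, one can construct a factored representation of random substochastic matrices $\widetilde G_l$, $l\ge1$, with the following property. For each fixed $f\in[0,1]^m$, with probability at least $1-\beta$,*

$$\|\widetilde G_lf-G^lf\|_\infty\le\varepsilon+\max_u\mathbb P_u(\tau<T_l<\infty)\quad\text{for all }l\ge1. \tag{4.5}$$

*Up to the same logarithmic factor, a product $\widetilde G_lf$ costs $mn\varepsilon^{-2}$ operations, and a sample from any row of $\widetilde G_l$ costs $O(1)$ operations.*

*Proof.* Unfold the chain and multiply the triple by $1-\eta$, where $\eta=\varepsilon\beta/(2(n+1)\tau)$. Started in a phase $(u,0)$, the unfolded chain first enters each lower level in a phase $(v,0)$. An original path of at most $\tau$ steps retains at least the fraction $1-\varepsilon/2$ of its probability. Extending $f$ by zero, we get

$$0\le(G^lf)_u-(\Gamma^lf)_{(u,0)}\le\varepsilon/2+\mathbb P_u(\tau<T_l<\infty).$$

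Apply Theorem 4.2 with tolerance $\varepsilon/8$, floor $1$ and the constant guide. Its hypothesis holds for every $f\in[0,1]^q$, and it gives $\|\widetilde\Gamma_lf-\Gamma^lf\|_\infty\le\varepsilon/2$. Take for $\widetilde G_l$ the submatrix of $\widetilde\Gamma_l$ on the phases $(v,0)$. If the algorithm exceeds its time bound or a pass fails to preserve nonnegativity and row sums, return zero matrices.

Products are evaluated from (4.1) and (4.2). To sample from a row of $Y_k$, choose an entry from that row of $[D_k\ H_k]$, treating missing mass as killing. Stop if the entry belongs to $D_k$, and otherwise continue with $Y_{k+1}$. With stored partial sums, a sample from $\widetilde G_l$ takes $O(K^2)$ binary searches. ∎

**Remark 4.4.** The algorithm does not need to know $f$. Apply the theorem to the $m$ unit vectors, with $\beta/m$ in place of $\beta$, and take $O(L\varepsilon^{-2})$ samples from each row of $\widetilde G_1$. This gives an explicit sparse matrix that approximates every entry of $G$ within $2\varepsilon+\max_u\mathbb P_u(\tau<T_1<\infty)$.

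**Remark 4.5 (Finite chains).** If $A_0=P$ is any stochastic matrix and $A_1=0$, then $G=P$ and $T_l=l$. Thus $P^lf$ can be approximated within $\varepsilon$, for all starting states at once, in $\operatorname{nnz}(P)+m\varepsilon^{-4}$ operations times a polylogarithm of $ml/(\varepsilon\beta)$. No reversibility, mixing, or lower bound on the stationary probabilities is required.

## 5. Algorithm for R and for the steady state

The vectors $h_l=\Gamma^l\mathbf e$ decrease with $l$. This allows the algorithm to construct its own guide. We store monotone functions by rounding their values geometrically, as in [9].

**Theorem 5.1.** *For an $\eta$-killed triple, one can compute in $\widetilde O(\operatorname{nnz}(\mathbf Q)+q\varepsilon^{-4})$ operations nonincreasing step functions $l\mapsto\tilde h_l(v)$, each with $\widetilde O(1/\varepsilon)$ steps, such that w.h.p.*

$$|\tilde h_l(v)-h_l(v)|\le2\varepsilon\,(h_l(v)+2\eta)\quad\text{for all }l,v.$$

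*Proof.* We treat the floors $\phi=1,\frac12,\frac14,\ldots$ in turn, ending with the one in $[\eta,2\eta)$. Suppose that we have a guide with $\hat y_l$ within a factor $8$ of $h_l+\phi\mathbf e$. For $\phi=1$ the constant guide has this property. Run Algorithm 4.1 with fresh random choices, so that (4.3) holds w.h.p. for $f=\mathbf e$.

Start from $\tilde h_0=\mathbf e$. Given the step functions on $0\le l<2^k$, we extend them by

$$\tilde h_{2^k+l}=Y_k\tilde h_l\qquad(0\le l<2^k).$$

We evaluate the recursion (4.1) on vectors of step functions, merging their breakpoints. Nonnegative linear combinations preserve monotonicity. After each stage, round every value $t$ down so that $t+\phi$ has the form $\phi(1+\delta)^i$ with an integer $i\ge0$. Each function then has $O(L/\delta)$ steps, so a stage costs $\widetilde O(q\varepsilon^{-3})$ operations. Each rounding adds $\delta$ to the error.

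After each extension, replace the functions by their running minima. This restores monotonicity at $l=2^k$. It preserves the error bound, because $h_l$ is nonincreasing. For $l\ge2^K$ put $\tilde h_l=0$.

By (4.3) and (2.4), each of the $K$ extensions adds $O(L^3\delta)$ to the error. Hence $\tilde h_l\approx_\varepsilon h_l$ for all $l$.

Now round $\tilde h_l+\phi\mathbf e$ up to powers of two. The result is a guide, and its ratio to $h_l+\frac\phi2\mathbf e$ lies in $[e^{-\varepsilon},4e^\varepsilon]\subset[1/8,8]$. It therefore serves for the next floor. There are $O(L)$ floors, and the last gives the stated bound. ∎

Let $C_{-n},\ldots,C_n$ be nonnegative $m\times m$ matrices with $N$ nonzero entries in all. Assume that $C=\sum_jC_j$ is irreducible and stochastic, with stationary vector $\pi$. Consider the queue

$$X_{t+1}=\max(X_t+Z_{t+1},0),\qquad\mathbb P(Z_{t+1}=j,\,J_{t+1}=v\mid J_t=u)=(C_j)_{uv}. \tag{5.1}$$

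We assume stability, that is, $\Delta=-\sum_jj\,\pi^TC_j\mathbf e>0$. Let $\kappa$ be a known upper bound for $1/\Delta$ and for all mean hitting and return times of the phase process $J$.

**Theorem 5.2.** *Under these assumptions, let $h_l(v)=\mathbb P(X\ge l\mid J=v)$ in the steady state, and let $0<\varepsilon,\beta\le1/2$. Using*

$$(N+mn\varepsilon^{-4})\log^{O(1)}\frac{mn\kappa}{\varepsilon\beta}$$

*operations, one can compute step functions $\tilde h$ such that, with probability at least $1-\beta$,*

$$|\tilde h_l(v)-h_l(v)|\le\varepsilon h_l(v)+\beta\quad\text{for all }l\ge0\text{ and all }v.$$

*Within the same cost bound, one obtains the same guarantee for $\mathbb P(X\ge l)$ and for any moment $\mathbb EX^k$ of fixed order.*

*Proof.* By Loynes's formula [16], $h_l(v)$ is the probability that the partial sums $S_t$ of the reversed walk, started in phase $v$, ever reach $l$ or more. The reversed walk has the matrices

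$$(\widehat C_j)_{vu}=\pi_u(C_j)_{uv}/\pi_v.$$

We first bound the relevant times. If $\pi^Tg=0$, the equation $(I-C)z=g$ has a solution with

$$\|z\|_\infty\le\kappa\|g\|_\infty. \tag{5.2}$$

Indeed, take for $z_u$ the expected sum of $g$ along the chain from $u$ until it hits a fixed phase.

Use $g=\sum_jjC_j\mathbf e+\Delta\mathbf e$, which has norm at most $2n$. Then $Z_1+\cdots+Z_t+\Delta t+z(J_t)$ is a martingale with increments bounded by $6n\kappa$. In the steady state, the forward and reversed sums have the same distribution, and $\pi_v\ge1/\kappa$. Azuma's inequality gives

$$\mathbb P_v(S_t\ge0)\le\kappa\exp\Big(-\frac{t}{288n^2\kappa^4}\Big),\qquad t\ge8n\kappa^2. \tag{5.3}$$

Hence the times after some $t_0=(2n\kappa)^{O(1)}\log(1/\beta)$ contribute at most $\beta/4$ to any $h_l(v)$. Set $\eta=\varepsilon\beta/(8(n+2)t_0)$.

Next we approximate $\pi$. For $0<\lambda<1$, the probability vector

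$$p^T=\frac\lambda m\,\mathbf e^T(I-(1-\lambda)C)^{-1}$$

satisfies $\|p^T(I-C)\|_1\le2\lambda$. Applying (5.2) to $g=\mathbf e_v-\pi_v\mathbf e$ gives $|p_v-\pi_v|\le2\lambda\kappa$. With $\lambda=\eta/(32\kappa^2)$, (A1) therefore computes a vector $\tilde\pi$ with componentwise relative error at most $\eta/8$. The computable matrices with entries

$$(1-\eta/2)\,\tilde\pi_u(C_j)_{uv}/\tilde\pi_v$$

in position $(v,u)$ lie between $(1-\eta)\widehat C_j$ and $\widehat C_j$.

Assign the level increment $-j$ to these matrices, unfold, and multiply by $1-\eta$. The unfolded walk reaches level $0$ from level $l$ exactly when the partial sums reach $l$ or more. A path of at most $t_0$ steps retains at least the fraction $1-(n+2)t_0\eta$ of its probability. Thus

$$0\le h_l(v)-(\Gamma^l\mathbf e)_{(v,0)}\le\beta/2.$$

Theorem 5.1, with tolerance $\varepsilon/4$, proves the first assertion. Averaging with the weights $\tilde\pi$ gives the unconditional tails.

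Finally,

$$\mathbb EX^k=\sum_{l\ge1}\big(l^k-(l-1)^k\big)\mathbb P(X\ge l).$$

Reaching $l$ takes at least $l/n$ steps. By (5.3), the terms beyond some $\ell=(2n\kappa)^{O(1)}\log(1/\beta)$ sum to at most $\beta/2$. Compute the tails with absolute tolerance $\beta/(2\ell^k)$. The remaining sum telescopes on each step of the step function, so it is evaluated within the stated cost. ∎

**Remark 5.3.** A G/M/1 type chain has $C_{1-i}=A_i$. Put $\Pi=\operatorname{diag}(\pi)$. Transposing (1.2) shows that $\Pi^{-1}R^T\Pi$ is the minimal nonnegative solution of (1.1) for the reversed coefficients $\Pi^{-1}A_i^T\Pi$. Hence $\pi_vh_l(v)=(\pi^TR^l)_v$. Theorem 5.2 thus approximates all the vectors $\pi^TR^l$ componentwise, without forming $R$.

## 6. Two limiting examples

It is conjectured that triangles in a graph with $M$ edges cannot be detected in $M^{1+o(1)}$ time, even with randomization [1]. Assuming this in our model of computation, two restrictions in our results are necessary. The examples adapt a reduction of Potechin and Shallit [20] for unary automata.

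**Example 1 (Dependence on the accuracy).** Take a graph with vertices $1,\ldots,p$, with $M$ edges and no isolated vertex. Use phases $s_1,\ldots,s_{p+1}$ and $a_i,b_i,c_i,d_i$ for $1\le i\le p$. The moves $s_1\to\cdots\to s_{p+1}\to a_1$ have probability $1$ and raise the level by one. The following moves lower it by one:

* $a_i\to a_{i+1}$ with probability $1-1/p$, and $d_i\to d_{i+1}$ with probability $1$, for $i<p$;
* $a_i\to b_j$ with probability $p^{-2}$, and $b_i\to c_j$ and $c_i\to d_j$ with probability $1/p$, for adjacent $i,j$.

This is an instance of (1.1) with $n=2$ and $N+m=O(M)$. A first passage from $s_1$ makes $p+1$ upward moves and then exactly $p+2$ downward moves. A path from $a_1$ to $d_p$ through $a_i\to b_j\to c_k\to d_{i'}$ has length $p+2+i-i'$. It contributes to $G_{s_1d_p}$ exactly when $i=i'$, in which case $i,j,k$ form a triangle.

Therefore $G_{s_1d_p}=0$ if the graph has no triangle, and $G_{s_1d_p}\ge p^{-4}/3$ otherwise. All finite passage times are $O(p)$. A version of Theorem 4.3 with cost $(N+mn)^{1+o(1)}(\tau/\varepsilon)^{o(1)}$ would thus detect triangles in $M^{1+o(1)}$ operations.

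**Example 2 (Arbitrary boundaries).** Add a phase $z$, and send the missing mass of every row to $z$ by a downward move. From $z$ the chain moves down. In doing so it chooses a uniformly random phase with probability $p^{-10}$, and otherwise stays in $z$. Every phase leads to $z$ within $O(p)$ steps. For large $p$, the phase process is therefore irreducible, the drift is at most $-1/2$, and we can take $\kappa=p^{O(1)}$.

Replace the reflecting boundary by the following rule. From level $0$ the chain jumps to level $1$ and phase $s_1$, except that in phase $d_p$ it first waits for a geometric time of mean $p^7$.

An excursion has mean length $\Theta(p)$, since each random choice of phase adds $O(p)$ steps and such choices occur at rate at most $p^{-10}$. It ends in $d_p$ with probability at least $p^{-4}/3$ if there is a triangle, and with probability $O(p^{-9})$ otherwise. The stationary probability of level $0$ is accordingly $1-O(p^{-2})$ or $O(1/p)$. An extension of Theorem 5.2 to arbitrary boundaries would hence detect triangles in nearly linear time, even with constant $\varepsilon$ and $\beta$.

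## Appendix A. Sparse solvers, expanders and concentration

**(A1) Diagonally dominant systems.** Let $P\ge0$ have order $O(q)$, with $P\mathbf e\le(1-\lambda)\mathbf e$ for a moderate $\lambda$. The system $(I-P)^T\mu=\mathbf e$ can be solved with any moderate error in $\widetilde O(\operatorname{nnz}(P)+q)$ operations by a randomized algorithm. This follows from the solver of [6] and the reduction of [8]; see also [11, Section 8]. The residual can be checked, so repetition gives success w.h.p. The exact solution has entries between $1$ and $O(q/\lambda)$. A sufficiently accurate approximation is therefore moderate and satisfies $\mu^TP\le\mu^T$.

**(A2) Expander decomposition.** Given a graph with $M$ edges and a parameter $\varphi$, the randomized algorithm of [21, Theorem 1.2] partitions its vertices into sets that induce subgraphs of conductance at least $\varphi$. It leaves $O(\varphi M\log^3M)$ edges between the sets and takes $O(M\varphi^{-1}\log^4M)$ time.

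Given a nonnegative $q\times q$ matrix with moderate nonzero entries, split the entries into $O(L)$ classes, within each of which they differ by a factor of at most two. Apply the algorithm to the bipartite graph of each class with $\varphi=c/L^3$, and repeat on the edges left over. Their number halves each time. By Cheeger's inequality, this writes the matrix as a sum of pieces of gap $\Omega(L^{-6})$ and total size $O(qL^2)$. The cost is nearly linear in $q$ and the number of nonzero entries. The gaps can be tested, up to a constant factor, by power iteration, so repetition gives success w.h.p.

**(A3) Bernstein's inequality** [23]. Let $X_i$ be independent centered random $k_1\times k_2$ matrices with $\|X_i\|_2\le a$. Suppose that $\|\sum_i\mathbb EX_iX_i^T\|_2$ and $\|\sum_i\mathbb EX_i^TX_i\|_2$ are at most $v$. Then

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|_2\ge t\Big)\le(k_1+k_2)\exp\Big(-\frac{t^2}{2v+2at/3}\Big).$$

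We also use the scalar case $k_1=k_2=1$.
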